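# WHAT HISTORICAL DATA IS WORTH IN STOCHASTIC NETWORK OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much historical data can improve network resource allocation. The network starts empty and has bounded i.i.d. states. It is nondegenerate: its optimal multipliers are positive, its dual function is locally \(C^2\) and strongly concave, and its noise covariance is nonsingular. For horizon \(T\), \(N\) historical samples and a small backlog weight \(\mu^{3/2}\), the locally minimax sum of regret and weighted backlog is
\[
\Gamma\mu T+\frac{\chi}{2}\log\min\{T,1/\mu\}+\frac{\tau}{2}\log\frac{N+T}{N+1},
\]
up to an arbitrarily small relative error and an additive constant. We identify all three constants and attain them without knowing the state distribution. Two consequences follow. First, the least steady-state cost gap at average backlog \(B\) is asymptotic to \(4\Gamma^3/(27B^2)\), with or without data. Second, in flow networks with link-separable costs and constraints, unlimited data improves the leading-order performance by at most a factor of two.

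***Index Terms***— Network resource allocation, cost-delay tradeoff, statistical learning, regret, ergodic control.

## 1. INTRODUCTION

Queue-based resource allocation reaches a cost gap \(O(\mu)\) with backlog \(O(1/\mu)\) [4]. Learning the Lagrange multipliers reduces this backlog [3]. Chen, Mokhtari, Wang, Ribeiro and Giannakis [1] learn them from historical and streaming samples and obtain the tradeoff \([\mu,\log^2(\mu)/\sqrt\mu]\); see also [2]. Their thesis is that data improves both delay and convergence. To measure that improvement, one needs the optimal performance with and without data, including the constants.

Earlier work gives orders of magnitude or treats a single queue. The \(\Omega(1/\sqrt\mu)\) backlog bound is due to Berry and Gallager [5]. Neely extended it to multiuser downlinks and matched it within a logarithm [6]. For one queue there are bounds that match in order [7], as well as finer asymptotic analyses [8, 9]. On the learning side, unknown statistics force logarithmic regret in opportunistic scheduling [10]. To our knowledge, none of the optimal constants was known for a general network.

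For i.i.d. states and nondegenerate networks (Assumptions 1 and 2 below), our contributions are the following.

c1) We find the optimal leading-order performance jointly in the horizon, the backlog weight and the amount of data. Besides a delay term and a learning term, it contains a logarithmic *start-up* term that remains even when the distribution is known.

c2) We attain this performance with a learned multiplier plus nonlinear queue feedback. In steady state this removes the factor \(\log^2(\mu)\) of [1, 2] and achieves the optimal constant.

c3) We prove that in link-separable flow networks the start-up constant is at least the learning constant. Historical data is then worth at most a factor of two. On a homogeneous line of \(d\) queues with constant arrivals, the factor for regret is exactly \(1+1/d\).

The proofs draw on state-constrained ergodic control [11], the integration by parts behind the van Trees inequality [12], and the convexity method for M-estimators [13]. The explicit examples use Fleming's logarithmic transformation [14] and harmonic functions of Weyl chambers [15].

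## 2. FINITE-HORIZON NETWORK RESOURCE ALLOCATION

We use the model of [1] with \(d\) queues. In slot \(t\) the controller observes a state \(s_t\), which includes the arrivals \(c_t\). It chooses \(x_t\in\mathcal X\) and pays \(\Psi(x_t;s_t)\). With \(\Delta_t:=Ax_t+c_t\), the queues obey
\[
q_1=0,\qquad q_{t+1}=[q_t+\Delta_t]^+=q_t+\Delta_t+y_t, \tag{1}
\]
where \(y_t\ge0\) is wasted service. The controller also holds \(N\) historical states.

A policy is any causal, possibly randomized, rule. Let \(\mathcal F_t\) be generated by its random seed and the \(N+t-1\) states seen before slot \(t\).

For \(\lambda\in\mathbb R^d\), the instantaneous and ensemble dual functions are
\[
D_s(\lambda):=\min_{x\in\mathcal X}\{\Psi(x;s)+\lambda^\top(Ax+c)\},\qquad D(\lambda):=\mathbb E D_s(\lambda).
\]
Under our assumptions \(D\) has a unique maximizer \(\lambda^*>0\), and \(\Psi^*:=D(\lambda^*)\) is the optimal long-run cost. Define the regret and the overall criterion by
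\[
R_T:=\mathbb E\Big[\sum_{t=1}^T(\Psi(x_t;s_t)-\Psi^*)+\lambda^{*\top}q_{T+1}\Big],\qquad
J:=R_T+\mu^{3/2}\sum_{t=1}^T\mathbb E\,\mathbf 1^\top q_t. \tag{2}
\]
Unfinished work is charged at the optimal prices, so leaving it undone brings no gain. The exponent \(3/2\) makes the cost gap of order \(\mu\), as in [1]. Taking \(\mu=0\) gives pure regret.

By (1),
\[
R_T=\sum_{t=1}^T\mathbb E[r_t+\lambda^{*\top}y_t],\qquad
r_t:=\mathbb E[\Psi(x_t;s_t)+\lambda^{*\top}\Delta_t\mid\mathcal F_t]-\Psi^*\ge0. \tag{3}
\]

## 3. DATA-DRIVEN CONTROL WITH OPTIMAL CONSTANTS

**Assumption 1.** Historical and online states are i.i.d. The set \(\mathcal X\) is compact, and \(\Psi\) is continuous in \(x\) and measurable in \(s\). Both \(|\Psi|\) and \(|Ax+c|\) are at most \(M\).

**Assumption 2.** The function \(D\) has a maximizer \(\lambda^*\in[\epsilon,1/\epsilon]^d\). It is \(C^2\) within distance \(\epsilon\) of \(\lambda^*\), where its Hessian has modulus of continuity \(\omega\). The matrices
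\[
H:=-\nabla^2D(\lambda^*),\qquad \Sigma:=\mathbb E[\xi\xi^\top],\quad\text{with }\ \xi:=\nabla D_s(\lambda^*),
\]
satisfy \(\epsilon I\preceq H\preceq I/\epsilon\) and \(\Sigma\succeq\epsilon I\).

Unlike [1], we allow nonconvex costs and discrete actions, and need strong concavity only locally. In exchange we require \(\lambda^*>0\), a continuous Hessian and a nonsingular \(\Sigma\).

Let \(\mathcal P\) be the class of distributions satisfying these assumptions with fixed \(M,\epsilon,\omega\). For \(P\in\mathcal P\) and small \(\rho\), put \(\mathcal N_\rho(P):=\{Q:|dQ/dP-1|\le\rho\}\). We write \(J_Q\) for (2) when the state distribution is \(Q\).

**The three constants.** Let \(\mathcal O:=(0,\infty)^d\) and \(|v|_H^2:=v^\top Hv\). Define
\[
\mathcal A_{\alpha,\beta}V(z):=\tfrac12\operatorname{tr}(\Sigma\nabla^2V)-\tfrac12|\nabla V|_H^2-\alpha z^\top\nabla V+\beta\mathbf 1^\top z,
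\]
\[
g(\alpha,\beta):=\sup_{W\in C_c^2(\mathbb R^d)}\ \inf_{z\ge0}\mathcal A_{\alpha,\beta}W(z).
\]
The operator \(\mathcal A_{\alpha,\beta}\) is the Bellman operator of a diffusion with quadratic drift cost and linear holding cost. Set
\[
\Gamma:=g(0,1),\qquad \chi:=2\lim_{\beta\downarrow0}g(\tfrac12,\beta),\qquad \tau:=\operatorname{tr}(H^{-1}\Sigma).
\]
These are finite, positive and continuous functions of \((H,\Sigma)\), as shown in Appendix A. The performance law is
\[
\Phi_P(T,N,\mu):=\underbrace{\Gamma\mu T}_{\text{delay}}+\underbrace{\frac\chi2\log\min\{T,1/\mu\}}_{\text{start-up}}+\underbrace{\frac\tau2\log\frac{N+T}{N+1}}_{\text{learning}}. \tag{4}
\]
For \(N=\infty\) the last term is zero.

**The controller.** As in [1–3], we add queue feedback to an empirical multiplier \(\lambda_t\). The feedback is the gradient of a potential \(V\) at a varying scale:
\[
\gamma_t=\lambda_t+\nu_t\nabla V(z_t),\qquad z_t:=\nu_t(q_t+b\mathbf 1),\qquad \nu_t:=\max\{\mu,1/t\}^{1/2}. \tag{5}
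\]
For \(t\ge1/\mu\), a quadratic \(V\) would give the linear rule of [1]. We use instead
\[
V=\min\{U,\,F+k\},\qquad F(z):=a\sum_i\big(z_i^2/2-\log z_i\big). \tag{6}
\]
Here \(U\) nearly solves the Bellman equation, \(F\) is a barrier, and \(a,b,k\) are constants. The gradient in (5) is that of the smaller branch, with ties given to \(U\). Appendix C constructs a finite library of such potentials.

> **Algorithm 1: Learning and adapting with Bellman feedback**
>
> 1. **Warm-up.** Act arbitrarily for a constant number \(t_1\) of slots. Estimate \((H,\Sigma)\), and select a start-up potential and a steady-state potential from the library.
> 2. **For** \(t>t_1\):
>    - **Learn.** Let \(\lambda_t\) maximize the empirical dual over \([0,2/\epsilon]^d\). Recompute it only when the sample size has grown by a factor \(1+\eta\).
>    - **Adapt.** Form \(\gamma_t\) by (5), using the start-up potential if \(t<1/\mu\) and the steady-state potential otherwise. Choose \(x_t\) to minimize \(\Psi(x;s_t)+\gamma_t^\top Ax\).

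**Theorem 1.** *For every \(\delta>0\) there are \(\rho,\mu_0,C>0\) and parameters of Algorithm 1, depending only on \(\delta,d,M,\epsilon,\omega\), such that*
\[
J_Q\le(1+\delta)\,\Phi_P(T,N,\mu)+C
\]
*for all \(P\in\mathcal P\), \(Q\in\mathcal N_\rho(P)\), \(T\ge1\), \(N\ge0\) and \(\mu\in[0,\mu_0]\).*

No policy does better, whatever its memory or computing power.

**Theorem 2.** *Fix \(P\in\mathcal P\), \(\delta>0\) and any sufficiently small \(\rho>0\). There are \(\mu_0,C>0\) such that, for all \(T\ge1\), \(N\ge0\) and \(\mu\in[0,\mu_0]\), every policy satisfies*
\[
\sup_{Q\in\mathcal N_\rho(P)}J_Q\ge(1-\delta)\,\Phi_P(T,N,\mu)-C,
\qquad
J_P\ge(1-\delta)\,\Phi_P(T,\infty,\mu)-C.
\]
*The policy may be designed with knowledge of \(P\).*

The error in these theorems is relative to the whole of (4). They therefore resolve the logarithmic terms when \(\mu T=O(\log T)\). For longer horizons they give the sharp cost-delay tradeoff.

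**Corollary 1.** *For \(P\in\mathcal P\), let \(\operatorname{gap}(B)\) be the infimum of the long-run average cost minus \(\Psi^*\), over policies with long-run average total backlog at most \(B\). Averages are upper limits of expected time averages. Then*
\[
\lim_{B\to\infty}B^2\operatorname{gap}(B)=\frac{4\Gamma^3}{27}.
\]
*For small \(\delta\), sufficiently small \(\mu>0\) and every \(N\), the cost gap and backlog of Algorithm 1 are within a factor \(1+O(\sqrt\delta)\) of \([\Gamma\mu/3,\ 2\Gamma/(3\sqrt\mu)]\).*

Historical data thus affects only the transient, where it can remove the learning term but not the start-up term. Call a network a *link-separable flow network* if \(A\) is a node-incidence matrix, \(\mathcal X\) is a product over links, and \(\Psi\) is a sum over links. The cloud network in the experiments of [1] has this form.

**Theorem 3.** *For a link-separable flow network with \(P\in\mathcal P\), we have \(\chi\ge\tau\). Consequently, for every \(\delta>0\) there are \(\mu_0,C>0\) such that Algorithm 1, suitably tuned and given no historical data, satisfies*
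\[
J_P\le(2+\delta)\,J_P^{\pi}+C\qquad\text{for all } T\ge1,\ \mu\in[0,\mu_0].
\]
*Here \(\pi\) is any policy, including one that knows \(P\).*

## 4. EXPLICIT NETWORKS

The formulas below are verified with Lemmas 1 and 3 of Appendix A.

**Parallel queues.** Suppose \(H\) is diagonal. The noise may be correlated. Put \(\theta_i:=\Sigma_{ii}/H_{ii}\) and \(l_i:=(\Sigma_{ii}^2/(2H_{ii}))^{1/3}\). Let \(-a_0\approx-2.338\) be the largest zero of the Airy function. Then
\[
\Gamma=a_0\sum_i l_i,\qquad \chi=\tau. \tag{7}
\]
Indeed, \(V=-\sum_i\theta_i\log\operatorname{Ai}(z_i/l_i-a_0)\) solves \(\mathcal A_{0,1}V=a_0\sum_il_i\). Apply Lemma 1(a) to \(V\), and Lemma 1(b) to \(V(\cdot+\eta\mathbf 1)\) with \(\eta\downarrow0\). For \(\chi\), apply Lemma 3 to \(-\sum_i\theta_i\log z_i\).

To leading order, the optimal regret is \(\tau\log T\) without data and \((\tau/2)\log T\) with unlimited data. So the factor two in Theorem 3 is sharp in the local minimax sense.

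**A line of \(d\) queues.** Work enters queue 1 at a constant rate \(c>0\). Link \(i\) serves queue \(i\) into the next queue, and link \(d\) leaves the network. Its cost is \(\pi_ix_i^2/2\). The prices \(\pi_i\) are i.i.d., nonconstant, and bounded away from \(0\) and \(\infty\). Capacities are large enough not to bind near the optimum.

In the coordinates \(w_i=z_1+\dots+z_i\), we have \(H=\mathbb E[1/\pi]\,I\) and \(\Sigma=\theta H\), where \(\theta=c^2\operatorname{Var}(1/\pi)/(\mathbb E[1/\pi])^3\). The polynomial
\[
\psi=\prod_iw_i\prod_{i<j}(w_j-w_i)(w_j+w_i)
\]
is harmonic [15] and has degree \(d^2\). Its linear factors have nonnegative coefficients in \(z\) and include every \(z_i\). Lemma 3 applied to \(-\theta\log\psi\) gives
\[
\chi=\theta d^2,\qquad \tau=\theta d.
\]
Unlimited data removes only the fraction \(1/(d+1)\) of the optimal regret.

**Coupled costs.** The inequality \(\chi\ge\tau\) can fail outside link-separable networks. Take \(d=2\) and \(\Sigma=H\), with unit diagonal and off-diagonal entry \(\varrho\in(0,1)\). Whitening maps \(\mathcal O\) to a wedge of angle \(\phi=\arccos(-\varrho)>\pi/2\). This wedge has a positive harmonic function of degree \(\pi/\phi\) that vanishes on its sides. Lemma 3(b) gives \(\chi\le\pi/\phi<2=\tau\).

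## 5. CONCLUSIONS

For nondegenerate networks with i.i.d. states, optimal performance splits at leading order into delay, start-up and learning terms. Historical data reduces only the last of these, and is worth at most a factor of two in link-separable flow networks. The potentials come from a \(d\)-dimensional Bellman equation, and we make no claim that they can be computed efficiently for large \(d\). Zero multipliers and singular noise are not covered.

## 6. APPENDIX: PROOFS

Unsubscripted \(c,C\) denote positive constants that may change from line to line.

### A. The Bellman operator

Fix \(\alpha\in\{0,\frac12\}\) and \(\beta\in(0,1]\), and write \(\mathcal A,g\) for short. Choose \(\kappa\) with \(\Sigma\preceq\kappa H\). Call \(U\) *confining* if it is \(C^2\) on a nonempty open subset of \(\mathcal O\) and has compact sublevel sets. The chain rule gives
\[
\mathcal A\varphi(V)=\varphi'\mathcal AV+(1-\varphi')\beta\mathbf 1^\top z+\tfrac12\varphi'(1-\varphi')|\nabla V|_H^2+\tfrac12\varphi''|\nabla V|_\Sigma^2. \tag{8}
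\]

**Lemma 1.** *(a) If \(U\) is confining and \(\mathcal AU\le k\), then \(g\le k\).*

*(b) Let \(V\) be \(C^2\) near \(\overline{\mathcal O}\). If \(V\ge c|z|-C\), \(|\nabla V|\le C(1+|z|)\) and \(\mathcal AV\ge k\) on \(\overline{\mathcal O}\), then \(g\ge k\).*

*Proof.* (a) For \(W\in C_c^2\), the function \(U-W\) attains its minimum. At that point \(\mathcal AW\le\mathcal AU\).

(b) Take \(\varphi'(v)=\zeta(v-2\ell)/(1+e^{(v-\ell)/\kappa})\), where \(\zeta\) decreases smoothly from 1 to 0 on \([0,1]\). Then
\[
0\ge\kappa\varphi''\ge-\varphi'(1-\varphi')-Ce^{-\ell/\kappa}\,1_{[2\ell,2\ell+1]}.
\]
By (8) and the growth conditions,
\[
\mathcal A\varphi(V)\ge\varphi'k+(1-\varphi')\beta\mathbf 1^\top z-C\ell^2e^{-\ell/\kappa}.
\]
As \(\ell\to\infty\), \(\varphi'(V)\to1\) uniformly on the compact set \(\{z\ge0:\beta\mathbf 1^\top z\le k\}\). Hence the right side is at least \(k-o(1)\) on all of \(\overline{\mathcal O}\). Finally, \(\varphi(V)-\varphi(\infty)\) agrees on \(\overline{\mathcal O}\) with a \(C_c^2\) function. ∎

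**Lemma 2.** *The value \(g\) is finite, nondecreasing in \(\Sigma\) and nonincreasing in \(H\). For every \(\eta>0\) and compact \(K\subset\mathcal O\), there is a confining \(U\) with \(\mathcal AU\le g+\eta\), whose domain contains \(K\) and has compact closure in \(\mathcal O\).*

*Proof.* For large \(a\), direct differentiation shows that \(F\) in (6) satisfies \(\mathcal AF\le C_0\) on \(\mathcal O\). So \(g\le C_0\).

*Step 1: a penalized problem.* For \(m\ge1\) let \(h_m(z):=\beta\sum_i\max\{z_i,-mz_i\}\). Consider the process \(dZ=(u-\alpha Z)dt+\Sigma^{1/2}d\mathsf B\) on \(\mathbb R^d\), where \(\mathsf B\) is Brownian motion. Put
\[
V^\sigma(z):=\inf_{|u|\le R}\mathbb E_z\int_0^\infty e^{-\sigma t}\big(h_m(Z)+\tfrac12|u|_{H^{-1}}^2\big)dt.
\]
This function is nonnegative and coercive. It is convex, because the dynamics are linear and the cost is convex. Its Lipschitz constant is at most \(\operatorname{Lip}(h_m)/\sigma\), whatever \(R\) is.

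We use the following standard fact [16, Sec. 3.5]. With constant nondegenerate noise, Lipschitz drift, compact controls and a nonnegative Lipschitz running cost, a finite discounted value function is a \(C^2\) solution of its Bellman equation. For large \(R\) the control bound is inactive, so \(V=V^\sigma\) solves
\[
\tfrac12\operatorname{tr}(\Sigma\nabla^2V)-\tfrac12|\nabla V|_H^2-\alpha z^\top\nabla V+h_m=\sigma V. \tag{9}
\]
At a minimizer of \(F-V^\sigma\) over \(\mathcal O\), we get \(\sigma V^\sigma\le C_0\). So at a minimizer of \(V^\sigma\), equation (9) gives \(\beta|z|\le h_m\le\sigma\min V^\sigma\le C_0\).

Multiply (9) by the square of a cutoff supported in the ball of radius \(l\) about \(z\), and integrate by parts. Since \(\sigma V\ge0\), the mean of \(|\nabla V|^2\) on the ball of radius \(l/2\) is at most the right side of
\[
|\nabla V(z)|^2\le C\Big(l^{-2}+\sup_{|z'-z|\le l}\big(|z'|^2+h_m(z')\big)\Big). \tag{10}
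\]
By convexity, \(|\nabla V|\ge|\nabla V(z)|/2\) on the cone with apex \(z\) and half-angle \(\pi/3\) about \(\nabla V(z)\). This proves (10).

Convexity and (9) now bound \(\nabla^2V^\sigma\) locally, uniformly in \(\sigma\le1\). By interior Schauder estimates, \(V^\sigma-\min V^\sigma\) converges in \(C^2_{\rm loc}\) along a sequence \(\sigma\downarrow0\). The limit \(V_m\) is convex and obeys (10). It attains its minimum 0 at a point \(z_m\) with \(|z_m|\le C_0/\beta\). It solves (9) with right side a constant \(g_m\in[0,C_0]\).

*Step 2: estimates uniform in \(m\).* The equation and convexity give
\[
\tfrac12|\nabla V_m|_H^2+\alpha|z||\nabla V_m|\ge h_m-C_0\ge\beta|z|-C_0. \tag{11}
\]
Hence \(|\nabla V_m|\ge c\) outside a fixed ball. Following steepest descent into that ball shows \(V_m\ge c|z|-C\). Together with (10), Lemma 1(b) yields \(g_m\le g\). Since \(V_m\) is convex, the same conclusion holds when \(g\) is computed with any larger \(\Sigma\).

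Fix \(\ell\ge0\). On the uniformly bounded set \(\{V_m\le\ell+1\}\), the equation and \(h_m\ge0\) give \(\|\nabla^2V_m\|\le C_\ell(1+|\nabla V_m|^2)\). Along unit-speed steepest descent, \(V_m\) falls at rate \(|\nabla V_m|\), while \(\log(1+|\nabla V_m|^2)\) changes at rate at most \(2C_\ell|\nabla V_m|\). Following the path until \(|\nabla V_m|\le1\) shows that \(|\nabla V_m|\le C'_\ell\) on this set. By (11), also \(h_m\le C''_\ell\) there.

If \(V_m(z)\le\ell\), the ball of radius \(1/C'_\ell\) about \(z\) lies in \(\{V_m\le\ell+1\}\). Therefore
\[
z_i\ge1/C'_\ell-C''_\ell/(\beta m)\quad\text{for all } i.
\]
So for large \(m\), the set \(\{V_m\le\ell\}\) lies in a fixed compact subset of \(\mathcal O\). The case \(\ell=0\) applies to \(z_m\). Using (10) on balls inside \(\mathcal O\) then gives \(V_m\le C_K\) on \(K\) for all large \(m\).

*Step 3: confinement.* On \(\{V_m<\ell\}\) put \(U=\varphi(V_m)\), where \(\varphi'(v)=1/(1-e^{(v-\ell)/(2\kappa)})\). Then \(\varphi'\ge1\), \(2\kappa\varphi''=\varphi'(\varphi'-1)\), and \(\varphi(v)\to\infty\) as \(v\uparrow\ell\). For large \(m\), \(U\) is confining, and (8) gives
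\[
\mathcal AU\le g_m+(\varphi'-1)\big(C_0-\beta\mathbf 1^\top z-\tfrac14|\nabla V_m|_H^2\big).
\]
Where the last bracket is positive, both \(z\) and \(\nabla V_m(z)\) are bounded. At such points \(V_m(z)\le\nabla V_m(z)^\top(z-z_m)\le C\), independently of \(m\) and \(\ell\).

Choose \(\ell>C_K\) so large that \(C_0(\varphi'-1)\le\eta\) at those points, and then take \(m\) large. This gives \(\mathcal AU\le g_m+\eta\le g+\eta\).

By Lemma 1(a), \(g=\sup_mg_m\). Monotonicity in \(\Sigma\) now follows from Step 2. Monotonicity in \(H\) is immediate from the definition. ∎

**Lemma 3.** *Let \(V\in C^2(\mathcal O)\) satisfy \(\mathcal A_{0,0}V=0\) and \(z^\top\nabla V=-k\).*

*(a) If \(V=-\sum_jk_j\log(v_j^\top z)\) with \(k_j>0\) and nonzero \(v_j\ge0\), then \(\chi\ge k\).*

*(b) If \(e^{-V}\) extends continuously by zero to \(\partial\mathcal O\), then \(\chi\le k\).*

*Proof.* (a) Let \(\tilde V=\theta V(z+\eta\mathbf 1)+\eta\mathbf 1^\top z\), with \(\theta\in(0,1)\) and \(0<\eta\le\beta\). Writing \(p=\nabla V(z+\eta\mathbf 1)\), we have on \(\overline{\mathcal O}\)
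\[
\mathcal A_{1/2,\beta}\tilde V\ge\tfrac12\theta k+\tfrac12\theta(1-\theta)|p|_H^2-C\eta|p|-C\eta^2\ge\tfrac12\theta k-C_\theta\eta^2.
\]
Apply Lemma 1(b), then let \(\eta\downarrow0\) and \(\theta\uparrow1\).

(b) Since \(e^{-V}\) is homogeneous of degree \(k\), the function \(U=V+\beta|z|_{H^{-1}}^2\) is confining. Moreover
\[
\mathcal A_{1/2,\beta}U\le k/2+\beta\big(\tau+2k+\mathbf 1^\top z-|z|_{H^{-1}}^2\big)\le k/2+C\beta.
\]
Apply Lemma 1(a). ∎

**Continuity and positivity.** Replace \((H,\Sigma)\) by \((k_1H,k_2\Sigma)\), and substitute \((k_2/k_1)W(\cdot/l)\) for \(W\). Taking \(l=\sqrt{k_2}\) shows that \(\chi\) is multiplied by \(k_2/k_1\). Taking \(l=(k_2^2/k_1)^{1/3}\) shows that \(\Gamma\) is multiplied by \(l\). Together with the monotonicity in Lemma 2, this gives continuity. Monotonicity and (7) give positivity.

### B. Estimates for the dual problem

From here on the states have law \(Q\in\mathcal N_\rho(P)\), while \(H,\Sigma,\xi\) refer to \(P\). Put \(\xi_Q:=\nabla D_s(\lambda_Q^*)\), and
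\[
G(v):=D_Q(\lambda_Q^*)-D_Q(\lambda_Q^*+v),\qquad
B_Q(\lambda',\lambda):=D_Q(\lambda)+\nabla D_Q(\lambda)^\top(\lambda'-\lambda)-D_Q(\lambda').
\]

**Lemma 4.** *The following hold uniformly over \(P\in\mathcal P\) and \(Q\), for small \(\rho\).*

*(i) We have \(|\lambda_Q^*-\lambda_P^*|\le C\rho\) and*
\[
c_0\sum_i\min\{v_i^2,|v_i|\}\le G(v)\le C|v|^2.
\]
*Also \(B_Q(\lambda',\lambda)=(\frac12+o(1))|\lambda'-\lambda|_H^2\) as \(\rho\to0\) and \(\lambda,\lambda'\to\lambda_P^*\).*

*(ii) A one-slot decision rule with regret \(r\), defined as in (3), satisfies \(\mathbb E_Q|\Delta-\xi_Q|\le C\sqrt r\). Also \(\mathbb E_Q|\xi_Q-\xi|\le C\rho\). Consequently \(\mathbb E_Q[\Delta\Delta^\top]=\Sigma+O(\sqrt r+\rho)\).*

*(iii) Let \(\lambda_Q^*+e\) be the empirical multiplier from \(n\) samples. Then \(\Pr(|e|>n^{-0.45})\le n^{-2}\) for large \(n\). Moreover \(\mathbb E|e|_H^2\le(\tau+o(1))/n\) as \(\rho\to0\) and \(n\to\infty\).*

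*Proof.* (i) At any point where \(D_P\) is differentiable, the concave function \(D_s\) is differentiable almost surely. So \(D_Q\) is differentiable there too. The divergence \(B_Q\) is the mean of a nonnegative function of \(s\), so \(|B_Q-B_P|\le\rho B_P\). This gives the expansion.

Since \(|\nabla D_Q(\lambda_P^*)|\le\rho M\), the maximizer moves by \(O(\rho)\). The bounds on \(G\) hold near 0, and extend by convexity and Lipschitz continuity.

(ii) Define
\[
G_s(v):=D_s(\lambda_Q^*)+\xi_Q^\top v-D_s(\lambda_Q^*+v),\qquad r_s:=\Psi+\lambda_Q^{*\top}\Delta-D_s(\lambda_Q^*).
\]
Both are nonnegative, with means \(G(v)\) and \(r\). The definition of \(D_s\) gives \(v^\top(\xi_Q-\Delta)\le r_s+G_s(v)\). Take \(v\) to be \(\pm l\) times a coordinate vector. Then \(l\,\mathbb E|\xi_{Q,i}-\Delta_i|\le r+Cl^2\), and optimizing over \(l\) proves the first claim.

Apply that claim to the rule with price \(\lambda_P^*\), whose regret is \(B_Q(\lambda_Q^*,\lambda_P^*)\le C\rho^2\). This proves the second claim. The third follows by boundedness.

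(iii) The variable \(G_s(v)\) lies in \([0,2M|v|]\), has variance at most \(C|v|^3\), and is \(2M\)-Lipschitz in \(v\). Apply Bernstein's inequality on a net of mesh \(n^{-2}\), and Hoeffding's inequality to the sample mean \(\bar\xi\) of \(\xi_Q\). For large \(n\), with probability at least \(1-n^{-2}\), we have \(|\bar\xi|\le n^{-0.46}\) and
\[
\big|\hat D(\lambda_Q^*+v)-\hat D(\lambda_Q^*)-\bar\xi^\top v+G(v)\big|\le n^{-1.1}\quad\text{for all }|v|\le n^{-0.45}.
\]
Here \(\hat D\) is the empirical dual. Its increment is then negative on the sphere \(|v|=n^{-0.45}\), so concavity gives \(|e|<n^{-0.45}\).

Comparing \(e\) with \(v=H^{-1}\bar\xi\) and using (i) yields
\[
|e-v|_H^2\le o(1)\big(|e|_H^2+|v|_H^2\big)+4n^{-1.1}.
\]
Finally, \(\mathbb E|v|_H^2=(\tau+O(\rho))/n\), and \(e\) is always bounded. ∎

### C. Proof of Theorem 1

**The barrier.** Choose \(b\ge\max\{1,2M,8(2M^2+1)/c_0\}\) and \(a=4b/\epsilon\). For \(\nu\le1\) and a scalar \(z\ge\nu b\), put \(w=|z-1/z|\) and
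\[
f_\nu(z):=-\tfrac{c_0}{2}\min\{a^2w^2,aw/\nu\}+\tfrac{aM^2}{2}(1+4/z^2)+\tfrac a2+z.
\]
The minimum is at least \(ab/(4z^2)\) for \(z\le\frac12\), and at least \(az/2\) for \(z\ge2\). Thus \(f_\nu(z)\le C-z-z^{-2}\). It follows that \(\sum_if_\nu(z_i)\le0\) outside a compact set \(K\subset\mathcal O\) that does not depend on \(\nu\).

**The library.** Fix \(\eta>0\). For each admissible pair \((H,\Sigma)\), Lemma 2 supplies two confining functions whose domains contain \(K\), with
\[
\mathcal A_{1/2,0}U^{\rm start}\le\chi/2+\eta,\qquad \mathcal A_{0,1}U^{\rm steady}\le\Gamma+\eta. \tag{12}
\]
Extend each \(U\) by \(+\infty\), and choose \(k\) in (6) so that \(U<F+k\) on \(K\). The *core* \(\{U\le F+k\}\) is a compact subset of the domain of \(U\). The difference \(V-F\) is bounded.

By continuity, (12) holds on the cores, with \(2\eta\) in place of \(\eta\), for all pairs in a neighborhood of \((H,\Sigma)\). Finitely many such neighborhoods cover the compact set of admissible pairs. Their potentials form the library.

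The first half of the warm-up gives an empirical multiplier. On the second half, average \(\Delta\Delta^\top\) at that price to estimate \(\Sigma\). Average second differences of \(-D_s\), with a small fixed step, to estimate \(H\).

With the library fixed, let \(o(1)\) denote terms that become uniformly small when \(\rho\) and the step are small, \(t_1\) is then large, and \(\mu_0=1/(t_1+1)\). By Lemma 4 and Chebyshev's inequality, both estimates have error \(o(1)\) with probability \(1-o(1)\). Using a Lebesgue number of the cover, we can therefore select a neighborhood that contains \((H,\Sigma)\) with probability \(1-o(1)\).

**Separating learning from control.** Write \(e=\lambda_t-\lambda_Q^*\), \(p=\nu_t\nabla V(z_t)\) and \(u=\mathbb E[\Delta_t\mid\mathcal F_t]\). Since \(x_t\) minimizes the Lagrangian at \(\gamma_t=\lambda_Q^*+e+p\),
\[
r_t+p^\top u=-G(p)+\big[D_Q(\gamma_t)-e^\top u-D_Q(\gamma_t-e)\big]. \tag{13}
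\]
The bracket is always at most \(2M|e|\). If \(|p|,|e|,\rho\) are below a small constant \(l_0\), it equals \(B_Q(\gamma_t-e,\gamma_t)\) and is at most \(\frac{1+\eta}2|e|_H^2\).

Let \(n_t\ge(N+t-1)/(1+\eta)\) be the sample size behind \(\lambda_t\), and let \(\mathcal E_t:=\{|e|\le n_t^{-0.45}\}\). If \(\mathcal E_t\) holds and \(|p|\ge l_0\), then \(2M|e|\le G(p)/2\) for large \(t_1\). Hence
\[
r_t+p^\top u\le L_t-G(p)+\tfrac12G(p)1_{\{|p|\ge l_0\}},\qquad L_t:=\tfrac{1+\eta}2|e|_H^2+C1_{\mathcal E_t^c}. \tag{14}
\]
We now bound
\[
Y_t:=r_t+\mu^{3/2}\mathbf 1^\top q_t+\mathbb E\big[\lambda_Q^{*\top}y_t+V(z_{t+1})-V(z_t)\mid\mathcal F_t\big].
\]

**Outside the core.** Here \(z_t\notin K\), and the increment of \(V\) is at most that of \(F\). We split that increment into three parts.

- Changing the scale from \(\nu_t\) to \(\nu_{t+1}\) raises \(F\) by at most \(da\log(\nu_t/\nu_{t+1})\le da\nu_t^2/2\).
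- For \(q_i\in[-M,0]\) and \(\nu_tb\le\frac12\), the derivative of \(F(\nu_t(q+b\mathbf 1))\) in \(q_i\) is at most \(-a/(2b)=-2/\epsilon\). So the projection in (1) lowers \(F\) by at least \(\lambda_Q^{*\top}y_t\).
- Since \(b\ge2M\), the unprojected step raises \(F\) by at most \(p^\top\Delta_t+\frac12aM^2\nu_t^2\sum_i(1+4/z_{t,i}^2)\).

Also \(\mu^{3/2}\mathbf 1^\top q_t\le\nu_t^2\mathbf 1^\top z_t\). Combining these bounds with (14) and Lemma 4(i) gives
\[
Y_t\le L_t+\nu_t^2\sum_if_{\nu_t}(z_{t,i})\le L_t.
\]

**Inside the core.** For large \(t_1\) we have \(y_t=0\) and \(|p|\le C\nu_t<l_0\). The increment of \(V\) is at most that of \(U\). Except in the one slot where the phase changes,
\[
z_{t+1}=z_t+\nu_t\Delta_t-\alpha\nu_t^2z_t+O(\nu_t^3),
\]
with \(\alpha=\frac12\) during start-up and \(\alpha=0\) afterwards.

On \(\mathcal E_t\) we have \(r_t=B_Q(\lambda_Q^*,\gamma_t)=o(1)\), so \(\mathbb E[\Delta_t\Delta_t^\top\mid\mathcal F_t]=\Sigma+o(1)\). Off \(\mathcal E_t\), the error is absorbed into \(L_t\). Taylor's theorem and (14) give
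\[
Y_t\le L_t+\nu_t^2\big(\mathcal A_{\alpha,0}U(z_t)+o(1)\big)+\mu^{3/2}\mathbf 1^\top q_t.
\]
After start-up, the last term is at most \(\nu_t^2\mathbf 1^\top z_t\), which completes \(\mathcal A_{0,1}U\). During start-up it is at most \(C\mu^{3/2}\sqrt t\), which sums to \(O(1)\) over \(t<1/\mu\).

**Summation.** If the library selection is correct, (12) applies with \(2\eta\). Otherwise the operator terms are still bounded on the cores, and this event has probability \(o(1)\).

The warm-up, the initial potential and the phase change each cost \(O(1)\), and \(V\) is bounded below. Summing \(\mathbb EY_t\) and using (3) and Lemma 4(iii) gives
\[
J_Q\le(\Gamma+3\eta)\mu T+\big(\tfrac\chi2+3\eta\big)\log\min\{T,1/\mu\}+(1+\eta)^3\frac\tau2\log\frac{N+T}{N+1}+C.
\]
Since \(\Gamma\) and \(\chi\) are bounded away from zero on \(\mathcal P\), a small \(\eta\) proves the theorem. ∎

### D. Proof of Theorem 2

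Fix a small \(\eta>0\). Use \((\alpha,\beta)=(\frac12,\eta)\) for \(t<1/\mu\), and \((0,1)\) afterwards. For each phase choose \(W\in C_c^2\) with \(\mathcal A_{\alpha,\beta}W\ge g(\alpha,\beta)-\eta\) on \(\overline{\mathcal O}\).

Shrinking \(\rho\) only strengthens the claim. So we take \(\rho\) small, then \(t_1\) large, and \(\mu_0=1/(t_1+1)\). Consider any policy and any \(t>t_1\). Put
\[
z_t=\nu_tq_t,\qquad p=\nu_t\nabla W(z_t),\qquad n=N+t-1.
\]

**A random environment.** Let \(dQ_\vartheta/dP=1+\vartheta^\top\Sigma^{-1}\xi\) for \(\vartheta\in[-c\rho,c\rho]^d\). For small \(c\) these laws lie in \(\mathcal N_\rho(P)\). Give \(\vartheta\) a density proportional to \(\prod_i\cos^6(\pi\vartheta_i/(2c\rho))\). Expectations now include \(\vartheta\), and \(r_t\) is conditioned on \(\vartheta\) as well as \(\mathcal F_t\).

Let \(S\) be the \(\vartheta\)-gradient of the log joint density of \(\vartheta\) and the \(n\) observed states. Given \(\vartheta\), it is the prior score plus \(n\) bounded, centered i.i.d. terms with covariance \(\Sigma^{-1}+O(\rho)\). The prior score has a finite fourth moment. Hence \(w:=H^{-1}\Sigma S/n\) satisfies
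\[
\mathbb E|w|_H^2=(\tau+o(1))/n,\qquad \mathbb E|w|^4\le C/n^2.
\]

Given \(\mathcal F_t\), the decision is a fixed function of \(s_t\). So \(u:=\mathbb E[\Delta_t\mid\mathcal F_t,\vartheta]\) is affine in \(\vartheta\). By Lemma 4(ii), its Jacobian is
\[
\mathbb E_P[\Delta_t\xi^\top\mid\mathcal F_t]\,\Sigma^{-1}=I+O(\sqrt{r_t}+\rho).
\]
The vector \(p\) depends only on \(\mathcal F_t\). The prior vanishes on the boundary of the cube, so integration by parts in \(\vartheta\) gives
\[
\mathbb E[p^\top Hw]=0,\qquad \mathbb E[w^\top u]=-\big(\tau+O(\mathbb E\sqrt{r_t}+\rho)\big)/n. \tag{15}
\]

**One inequality for both costs.** By the definition of the dual function, \(r_t+v^\top u\ge-G(v)\) for every \(v\). Lemma 4(i) gives \(G(v)\le(\frac12+o(1))|v|_H^2+C'|v|^4\), where \(C'\) depends on the desired accuracy and is fixed before \(t_1\). Taking \(v=p+w\) and using (15), we obtain
\[
\mathbb E[r_t+p^\top u]\ge-\tfrac12\mathbb E|p|_H^2+\frac{\tau}{2n}-o(1)\Big(\nu_t^2+\frac1n\Big)-\frac Cn\mathbb E\sqrt{r_t}. \tag{16}
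\]

Omit the slot where the phase changes. Since \(W\in C_c^2\), Taylor's theorem and Lemma 4(ii) give
\[
\begin{aligned}
\mathbb E[W(z_{t+1})-W(z_t)]\ge{}&\mathbb E[p^\top u]+\nu_t^2\,\mathbb E\big[\tfrac12\operatorname{tr}(\Sigma\nabla^2W(z_t))-\alpha z_t^\top\nabla W(z_t)\big]\\
&-\nu_t^2\big(o(1)+C\mathbb E\sqrt{r_t}\big)-C\nu_t\mathbb E|y_t|.
\end{aligned}
\]
Add this to (16). The remaining errors satisfy
\[
C(\nu_t^2+1/n)\sqrt{r_t}\le\eta r_t+o(1)(\nu_t^2+1/n),\qquad C\nu_t|y_t|\le\lambda_Q^{*\top}y_t.
\]
Therefore
\[
(1+\eta)\mathbb E[r_t+\lambda_Q^{*\top}y_t]+\beta\nu_t^3\mathbb E\mathbf 1^\top q_t+\mathbb E[W(z_{t+1})-W(z_t)]
\ge\big(g(\alpha,\beta)-2\eta\big)\nu_t^2+\frac{\tau/2-\eta}{n}. \tag{17}
\]

**Summation.** In the second phase, the backlog term in (17) is exactly the one in \(J\). In the first phase it is an extra term, which we now bound.

Write \(q_t\) as the sum over \(j<t\) of \(\xi_Q(s_j)+(\Delta_j-\xi_Q(s_j))+y_j\). Lemma 4(ii) gives
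\[
\mathbb E\mathbf 1^\top q_t\le C\sqrt t+C\sum_{j<t}\mathbb E\big[\sqrt{r_j}+|y_j|\big].
\]
Let \(T_1=\min\{T,1/\mu\}\). Using \(\sum_{t>j}t^{-3/2}\le2j^{-1/2}\) and \(j^{-1/2}\sqrt{r_j}\le1/j+r_j\), we get
\[
\eta\sum_{t\le T_1}t^{-3/2}\mathbb E\mathbf 1^\top q_t\le C\eta\,\big(1+\log T_1+\mathbb E_\vartheta R_T\big).
\]
This \(C\) is independent of \(\eta\) and \(W\).

Now sum (17). The bounded functions \(W\) telescope to \(O(1)\), and omitted slots contribute nonnegatively to \(J\). Since \(g(\frac12,\eta)\ge\chi/2\),
\[
(1+C\eta)\,\mathbb E_\vartheta J_{Q_\vartheta}\ge(1-C\eta)\,\Phi_P(T,N,\mu)-C_{\eta,\rho}.
\]
This proves the first bound. The same argument with \(Q=P\) and \(w=0\) proves the second. ∎

### E. Proofs of Corollary 1 and Theorem 3

*Corollary 1.* Bounded increments and a finite average backlog imply \(\mathbb E|q_T|=O(\sqrt T)\). So the terminal charge in (2) does not affect long-run averages. Theorem 2 then gives
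\[
\operatorname{gap}(B)\ge(1-\delta)\Gamma\mu-\mu^{3/2}B.
\]
Taking \(\sqrt\mu=2\Gamma/(3B)\) and letting \(\delta\downarrow0\) proves the lower bound.

For Algorithm 1, let \((\bar r,\bar q)\) be any limit point of the average regret and average backlog. Theorem 1 gives
\[
\bar r+\mu^{3/2}\bar q\le(1+\delta)\Gamma\mu.
\]
Theorem 2, applied to the same policy with the weights \(\mu'=(1\pm\sqrt\delta)\mu\), gives
\[
\bar r+\mu'^{3/2}\bar q\ge(1-\delta)\Gamma\mu'.
\]
Subtracting yields \(\bar q=(1+O(\sqrt\delta))\,2\Gamma/(3\sqrt\mu)\). It follows that \(\bar r=(1+O(\sqrt\delta))\,\Gamma\mu/3\). Choosing \(\mu\) so that the upper estimate of \(\bar q\) equals \(B\) completes the proof. ∎

*Theorem 3.* In a link-separable flow network, \(D\) is a linear function plus concave functions of single coordinates and of differences \(\lambda_i-\lambda_j\). Such a function is supermodular. Hence \(H_{ij}\le0\) for \(i\ne j\).

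A positive definite matrix with this sign pattern has an entrywise nonnegative inverse [17]. This applies to every leading \(j\times j\) block of \(H\). Let \(v_j\ge0\) be the last column of the inverse of that block, padded with zeros and scaled so that \(|v_j|_H=1\).

The first \(j-1\) entries of \(Hv_j\) vanish, so the \(v_j\) are \(H\)-orthonormal. Thus \(\sum_jv_jv_j^\top=H^{-1}\). Put
\[
k_j:=v_j^\top\Sigma v_j,\qquad V(z):=-\sum_jk_j\log(v_j^\top z).
\]
By orthonormality,
\[
\operatorname{tr}(\Sigma\nabla^2V)=\sum_j\frac{k_j^2}{(v_j^\top z)^2}=|\nabla V|_H^2.
\]
Lemma 3(a) now gives \(\chi\ge\sum_jk_j=\operatorname{tr}(H^{-1}\Sigma)=\tau\).

Finally, \(\log T=\log\min\{T,1/\mu\}+\log^+(\mu T)\), and \(\frac\tau2\log^+(\mu T)\le\Gamma\mu T+C\). Therefore
\[
\Phi_P(T,0,\mu)\le2\,\Phi_P(T,\infty,\mu)+C.
\]
Theorem 1 and the second bound of Theorem 2 finish the proof. ∎
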